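# Minimax rates for conditional distance correlation screening of heavy-tailed ultrahigh-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Wang (2018) established sure screening by conditional distance correlation (CDC) for signals of order $n^{-\kappa}$, under sub-Gaussian tails and $\log p=o(n^{\gamma-\kappa})$ with $\gamma<1/2$. In this paper, the tail assumption is replaced by conditional moments of order $a\ge1$ for the predictors and $b\ge1$ for the response. We assume a scalar conditioning variable, conditional laws that are $\beta$-Hölder in Hellinger distance with $1/2\le\beta\le1$, and conditional distance variances bounded away from zero. For $1<a\le b$, a new estimator of the same utilities attains the minimax rate of uniform estimation. It allows $\log p=o(n^{1-2\kappa})$ for every $\kappa<1/2$ once $a\ge16\beta/(12\beta-1)$, and no smaller order suffices. For $(a,b)\ne(1,1)$ and at most $\sqrt p$ active predictors, we also determine, up to a constant, the weakest signal that can be separated from conditional independence. Sure screening in exponential dimension remains possible for $a=1<b$, although the utilities then have no uniformly consistent estimator.

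**Keywords** Conditional distance correlation · Sure screening property · Heavy tails · Minimax rate · High-dimensional data

## 1 Introduction

Data from genomics and finance often have far more predictors than observations, and the measurements are often heavy tailed. The two features aggravate each other. When the dimension $p$ is exponential in a power of the sample size $n$, some predictors are bound to contain very large outliers.

Fan and Lv (2008) proposed reducing the dimension by ranking marginal utilities. Li et al. (2012) obtained a model-free version from the distance correlation of Székely et al. (2007). For signals of order $n^{-\kappa}$, they allow $\log p=o(n^{(1-2\kappa)/3})$ under sub-Gaussian tails and $\log p=o(n^{1-2\kappa})$ for bounded data. Ma et al. (2022) treated heavy tails by truncating the distances at a level calibrated through fourth moments. For a single pair of variables, Janson (2021) proved that the sample distance covariance is consistent under first moments. None of these results involves conditioning.

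When a variable $W$ is known to matter, the other predictors should be assessed given $W$. Liu and Wang (2018) used the CDC of Wang et al. (2015) for this purpose. Under sub-Gaussian tails, their Theorem 1 bounds the probability of a uniform error $cn^{-\kappa}$ by $O(np\exp(-n^{\gamma-\kappa}/\xi))$, where $\xi>0$ and $\gamma<1/2$ is the bandwidth exponent. Wen et al. (2018) and Lu and Lin (2020) developed related CDC procedures, also for light tails. Moment conditions can be avoided by changing the utility, as in Xia and Li (2021), but this changes the signal condition as well.

This paper keeps the CDC utility and determines what heavy tails cost. We work under the smoothness and nondegeneracy conditions named in the abstract; Remark 1 shows that neither can simply be dropped. There are three results.

1. For $a,b>1$, we construct an estimator with an exponential deviation bound. If $a,b\ge8/5$, the bound above becomes $O(p\exp(-c_1n^{1-2\kappa}))$. The power of $n$ is more than doubled, and the variances may be infinite.
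2. For $(a,b)\ne(1,1)$, we construct a screening rule that does not estimate the utilities. It can detect signals far below the estimation error.
3. We prove matching lower bounds: for estimation when $a\le b$, and for screening when at most $\sqrt p$ predictors are active.

To our knowledge, these are the first sharp rates for CDC screening under polynomial moments. They concern new procedures, and we make no claim about the kernel plug-in estimator of Liu and Wang.

Several tools come from earlier work. The four-point form of distance covariance and its triangle-inequality bound are in Lyons (2013) and Janson (2021). Binned U-statistics were used for conditional independence testing by Neykov et al. (2021). We also use one-step correction (Bickel and Ritov 1988), clipping in the spirit of Catoni (2012), and medians of means combined over confidence levels (Lepski 1990; Devroye et al. 2016). The rate $\eta$ below and the random-sign construction are familiar from nonparametric testing and selection (Ingster and Suslina 2003; Ingster and Stepanova 2014).

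Section 2 presents the procedures and their properties, and Sect. 3 gives examples. The Appendix contains the regularity conditions and all proofs.

## 2 Independence screening using truncated CDC

### 2.1 The methodology

We observe $n$ independent copies of $(\mathbf X,Y,W)$, where $\mathbf X=(X_1,\dots,X_p)$ and $Y,W$ are real. Let $\mathcal M_*$ be the set of $j$ such that the conditional law of $Y$ given $(\mathbf X,W)$ depends on $X_j$, and let $s_n=|\mathcal M_*|$. By Plancherel's theorem, the conditional distance covariance can be written with conditional distribution functions as

$$D^2(X_j,Y|W)=4\iint\{F_{X_j,Y|W}(x,y)-F_{X_j|W}(x)F_{Y|W}(y)\}^2\,dx\,dy.\tag{1}$$

Put $D^2(Y|W)=D^2(Y,Y|W)$, and similarly for $X_j$. With

$$\mathbf v_j(W)=\big(D^2(X_j,Y|W),\,D^2(X_j|W),\,D^2(Y|W)\big),\qquad\Psi(\mathbf v)=v_1/\sqrt{v_2v_3},$$

the CDC is $\rho_j^2(W)=\Psi(\mathbf v_j(W))\in[0,1]$. The utility of Liu and Wang is $\rho^*_{j0}=E\rho_j^2(W)$. It vanishes exactly when $X_j$ and $Y$ are independent given $W$. Write $\mathcal M_0=\{j:\rho^*_{j0}>0\}$.

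The procedures use the moment orders $a,b$, the smoothness index $\beta$, a large constant $K$, and a confidence parameter $t\in[2,n/4]$, typically $t=2\log p$. Define

$$T=\frac nt,\qquad\eta=\max\Big\{\frac tn,\Big(\frac{\sqrt t}n\Big)^{4\beta/(4\beta+1)}\Big\},$$

$$\theta_1=2-\frac2{\min(a,b,2)},\qquad\theta_2=\min\Big\{1,\,2-\frac1a-\frac1b\Big\}.$$

The rates for estimation and for screening will be

$$\epsilon_t=\sqrt{t/n}+\eta^{\theta_1},\qquad\delta_{t,u}=\eta+\Big\{\frac t{n\log(n/t)}\Big\}^{\theta_2}+\Big(\frac un\Big)^{\theta_2}.\tag{2}$$

Below, $[x]_\tau$ denotes $x$ clipped to $[-\tau,\tau]$, and $|\cdot|$ is the maximum norm on $\mathbb R^3$.

*Local statistics.* Let $N$ be the largest power of two not exceeding $n$. Keep the first $N$ observations and relabel them so that $W_1<\dots<W_N$. Pair $e$ consists of observations $2e-1$ and $2e$. With $d^Y_{i,i'}=|Y_i-Y_{i'}|$, set

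$$A^Y_{ef}=\tfrac12\big(d^Y_{2e-1,2f}+d^Y_{2e,2f-1}-d^Y_{2e-1,2f-1}-d^Y_{2e,2f}\big),\qquad y_e=\max(1,d^Y_{2e-1,2e}).$$

Fix $j$, and define $A^X_{ef}$ and $x_e$ from $X_j$ in the same way. We measure the size of a pair by

$$R_e=\max(x_e^a,y_e^b)\qquad\text{or}\qquad G_e=x_e^ay_e^b.$$

A *run* $\mathcal B$ consists of $2m'$ consecutive pairs. Given weights $I_e\in\{0,1\}$, its statistic is

$$\frac1{m'^2}\sum_{e\in\text{first half}}\ \sum_{f\in\text{second half}}A^X_{ef}A^Y_{ef}I_eI_f.\tag{3}$$

Let $U(\mathcal B)$ be (3) with $I_e=1\{G_e\le T\}$. Let $\mathbf U_z(\mathcal B)\in\mathbb R^3$ consist of (3) and its analogues with $(A^X_{ef})^2$ and $(A^Y_{ef})^2$, all with $I_e=1\{R_e\le z\}$.

Let $k$ be the largest power of two not exceeding $\min(n^2\eta^2/t,N/4)$. Cut the sample into $k$ runs of $4m=N/k$ observations, called *blocks*.

*Estimating the utility.* Let $k_0$ be the largest power of two not exceeding $\min(k,\sqrt{nt})$. Cut the sample into $k_0$ *groups* of $N_0=N/k_0$ consecutive observations, and call groups $2i-1$ and $2i$ *mates*. Put $\alpha=\min(\theta_1,1/2)$. Each group yields a pilot estimate as follows.

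1. For $l=1,2,4,\dots,N_0/4$, cut the group into $l$ equal runs. Let $\mathbf V_l$ be the coordinatewise median of their statistics $\mathbf U_{N_0/l}$.
2. Let $\hat l$ be the smallest $l$ such that $|\mathbf V_l-\mathbf V_{l'}|\le2K(l'/N_0)^\alpha$ for all $l'\ge l$.
3. Project $\mathbf V_{\hat l}$ coordinatewise onto $\mathcal V=[0,K]\times[1/K,K]^2$.

For a block $\mathcal B$, let $\tilde{\mathbf v}_{\mathcal B}$ be the pilot computed from the mate of its group. With $\tau_1=\epsilon_tk/t$, define

$$\hat\rho_j^*=\frac1k\sum_{\text{blocks }\mathcal B}\Big\{\Psi(\tilde{\mathbf v}_{\mathcal B})+\big[\nabla\Psi(\tilde{\mathbf v}_{\mathcal B})^\top(\mathbf U_{1/\eta}(\mathcal B)-\tilde{\mathbf v}_{\mathcal B})\big]_{\tau_1}\Big\},$$

and select $\hat{\mathcal M}=\{j:\hat\rho_j^*>cn^{-\kappa}\}$.

*Screening directly.* Put $\tau_2=K\delta_{t,0}k/t$. For $l=1,2,4,\dots,m$, cut a block $\mathcal B$ into $l$ equal runs. Let $\Lambda_{\mathcal B}$ be the largest $l$ for which at least half of these runs have $U>l\tau_2/32$, with $\Lambda_{\mathcal B}=0$ if there is none. Define

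$$Q_{1j}=\sum_e\log(1+G_e/T),\qquad Q_{2j}=\sum_{\mathcal B}[U(\mathcal B)/\tau_2]_1,\qquad Q_{3j}=\sum_{\mathcal B}\Lambda_{\mathcal B},$$

and select $\check{\mathcal M}=\{j:\max(Q_{1j},Q_{2j},Q_{3j})\ge Kt\}$.

The statistic $Q_{1j}$ treats simultaneous extremes of $X_j$ and $Y$ as evidence of dependence, and so recovers the signal removed by truncation. The statistics $Q_{2j}$ and $Q_{3j}$ detect dependence that is spread over many blocks and concentrated in few blocks, respectively.

### 2.2 Sure screening property

Conditions (C1)–(C4) are listed in the Appendix. They concern smoothness, nondegeneracy, moments and signal strength, in that order. Throughout, $K$ is fixed and sufficiently large in terms of the constants in (C1)–(C3). The constants in the theorems depend only on those constants and $K$.

**Theorem 1** *Assume (C1)–(C3) with $a,b>1$. There is a constant $C$ such that, for all $n$, $p$ and $2\le t\le n/4$,*

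$$P\Big(\max_{1\le j\le p}|\hat\rho_j^*-\rho^*_{j0}|>C\epsilon_t\Big)\le Cpe^{-t}.$$

*If also (C4) holds and $C\epsilon_t<cn^{-\kappa}$, then $P(\mathcal M_*\subset\hat{\mathcal M})\ge1-Cs_ne^{-t}$.*

**Theorem 2** *Assume (C1)–(C3) with $(a,b)\ne(1,1)$. There is a constant $C_*$ such that, for all $n$, $p$, $2\le t\le n/4$ and $1\le u\le t$,*

$$P(\check{\mathcal M}\subset\mathcal M_0)\ge1-4pe^{-t},$$

$$P(\mathcal M_*\subset\check{\mathcal M})\ge1-3s_ne^{-u}\quad\text{whenever }\min_{j\in\mathcal M_*}\rho^*_{j0}\ge C_*\delta_{t,u}.$$

The rule $\check{\mathcal M}$ does not depend on $u$ or $s_n$. Taking $t$ of order $\log p$ and $u$ of order $\log(es_n)$ makes the error probabilities small. The next theorem shows that the resulting rates are optimal. Let $\mathcal P$ be the class of laws satisfying (C1)–(C3).

**Theorem 3** *Suppose that $v_0\le1/8$ in (C2) and $M\ge2$ in (C3). There is $c_*>0$ such that the following hold whenever $p\ge256$ and $t=\log p\le n/4$.*

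*(i) Let $1\le a\le b$. Every estimator $(\tilde\rho_j)$ satisfies*

$$\sup_{P\in\mathcal P}P\Big(\max_j|\tilde\rho_j-\rho^*_{j0}|\ge c_*\epsilon_t\Big)\ge\frac12.$$

*(ii) Let $(a,b)\ne(1,1)$, and let $s\le\sqrt p$ be a positive integer. For every rule $\tilde{\mathcal M}$ that selects at most $\sqrt p$ predictors, there is $P\in\mathcal P$ with $\mathcal M_*=\mathcal M_0$ and $s_n\le s$ such that*

$$\min_{j\in\mathcal M_*}\rho^*_{j0}\ge c_*\delta_{t,\log(es)}\qquad\text{and}\qquad P(\mathcal M_*\not\subset\tilde{\mathcal M})\ge\frac12.$$

To compare with Liu and Wang (2018), put

$$\omega_1=\min\Big\{1-2\kappa,\ 1-\frac\kappa{\theta_1},\ 2-\frac{(4\beta+1)\kappa}{2\beta\theta_1}\Big\},\qquad\omega_2=\min\Big\{1-\frac\kappa{\theta_2},\ 2-\frac{(4\beta+1)\kappa}{2\beta}\Big\}.$$

Substituting $t=c_1n^{\omega_1}$ or $t=u=c_1n^{\omega_2}$ in (2), with $c_1>0$ small, gives the following corollary.

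**Corollary 1** *Assume (C1)–(C4), and use these choices of $t$.*

*(i) If $a,b>1$ and $\omega_1>0$, then*

$$P\Big(\max_j|\hat\rho^*_j-\rho^*_{j0}|\ge cn^{-\kappa}\Big)\le O(p\exp(-c_1n^{\omega_1})),$$

$$P(\mathcal M_*\subset\hat{\mathcal M})\ge1-O(s_n\exp(-c_1n^{\omega_1})).$$

*Moreover, $\omega_1=1-2\kappa$ for all $\kappa\in[0,1/2)$ if and only if $\min(a,b)\ge16\beta/(12\beta-1)$.*

*(ii) If $(a,b)\ne(1,1)$, $\omega_2>0$ and $\log p=o(n^{\omega_2})$, then $P(\mathcal M_*\subset\check{\mathcal M}\subset\mathcal M_0)\to1$.*

The critical moment order in (i) is $8/5$ for $\beta=1/2$ and $16/11$ for $\beta=1$. In (ii), the range $\log p=o(n^{1-2\kappa})$ is already reached with $a=1$ and $b=2$. In that case $\epsilon_t\ge1$, so Theorem 3(i) rules out uniformly consistent estimation.

The two rates in (2) differ in structure. In estimation, heavy tails magnify the cost of smoothing in $W$, which enters as $\eta^{\theta_1}$. In screening, the two costs are simply added.

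*Remark 1* Liu and Wang do not list counterparts of (C1) and (C2). Without conditions of this kind, no estimator is uniformly consistent, even for bounded data and uniform $W$.

For (C2), let $Y$ be Bernoulli$(n^{-2})$, and let $X_1$ be either $Y$ or an independent copy, all independent of $W$. The utilities are $1$ and $0$, yet both samples consist of zeros with probability at least $1-2/n$. For (C1), use the first construction in the proof of Theorem 3 with $g=f_\sigma$ and $J=n^3$. The utility is $1/8$, while the divergence of the mixture from independence is at most $1/n$.

## 3 Examples

*Example 1* Let $W$ be uniform. Given $W=w$, let each $(X_j,Y)$ be bivariate Student with $3/2$ degrees of freedom. Suppose that the location vectors and scale matrices are uniformly bounded and Lipschitz in $w$, and that the eigenvalues of the scale matrices are bounded away from zero.

The Fisher information is bounded on such parameter sets, so (C1) holds with $\beta=1$. Conditions (C2) and (C3) hold with $a=b=16/11$. Although all variances are infinite, the utilities are estimated uniformly at the rate $\sqrt{\log p/n}$.

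*Example 2* Let $\beta=1$ and let $p$ be polynomial in $n$. Table 1 lists the optimal rates given by Theorems 1–3, up to logarithms.

**Table 1** Optimal rates for several moment orders

| $(a,b)$ | Uniform estimation error | Weakest detectable signal |
|---|---|---|
| $(2,2)$ | $n^{-1/2}$ | $n^{-4/5}$ |
| $(16/11,16/11)$ | $n^{-1/2}$ | $n^{-5/8}$ |
| $(4/3,4/3)$ | $n^{-2/5}$ | $n^{-1/2}$ |
| $(1,2)$ | $1$ | $n^{-1/2}$ |
| $(1,5)$ | $1$ | $n^{-4/5}$ |

## Appendix

We assume that $W$ has a continuous distribution function $F_W$. Replacing $W$ by $F_W(W)$ changes neither the utilities nor the procedures, so we take $W$ uniform on $[0,1]$ and state the conditions on that scale. Let $P_{j,w}$ be the law of $(X_j,Y)$ given $W=w$, and let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Conditions (C1)–(C3) are required for all $j$, $w$ and $w'$.

(C1) $H(P_{j,w},P_{j,w'})\le L|w-w'|^\beta$, where $L>0$ and $1/2\le\beta\le1$.

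(C2) $D^2(X_j|W=w)\ge v_0$ and $D^2(Y|W=w)\ge v_0$, where $v_0>0$.

(C3) $E(|X_j|^a\mid W=w)\le M$ and $E(|Y|^b\mid W=w)\le M$, where $1\le a,b<\infty$.

(C4) $\min_{j\in\mathcal M_*}\rho^*_{j0}\ge2cn^{-\kappa}$, where $c>0$ and $\kappa\ge0$.

Lipschitz continuity in total variation implies (C1) with $\beta=1/2$. If the original $W$ has a density bounded below on an interval support, Hölder continuity on the original scale suffices.

**Preliminaries.** In the upper bounds we fix $j$ and drop it from the notation. Constants $C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $K$. Constants $C_K$ may. The definitions in Sect. 2.1 give

$$T^{-1}\le\eta\le T^{-2/3},\quad\frac kt\asymp T^2\eta^2,\quad t\lesssim k_0\le k,\quad k^{-2\beta}+\frac{\log n}n\lesssim\eta,\quad k_0^{-2\beta}+\eta\lesssim\frac{k_0}n.\tag{4}$$

The fourth relation uses $n^2\eta^2/t\ge\eta^{-1/(2\beta)}$ and $\eta\ge n^{-4/5}$. For the fifth, treat the cases $k_0=k$ and $k_0\asymp\sqrt{nt}$ separately. In particular, $m\eta\lesssim1$.

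We use two standard bounds repeatedly.

- *Chernoff's bound.* A sum of independent $[0,1]$-valued variables with total mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- *The majority bound.* Of $l$ independent events with probabilities at most $q$, at least half occur with probability at most $2^lq^{\lceil l/2\rceil}$.

We have $P(W_{i+l}-W_i>x)=P(\mathrm{Bin}(N,x)<l)$. By Chernoff's bound and a union bound, with probability at least $1-e^{-t}$ all these spacings are at most $(2l+8t+16\log N)/N$. Call this event $\Omega$. By (C1) and (4), on $\Omega$,

$$H^2(P_{W_i},P_{W_{i'}})\le\begin{cases}C\eta&\text{within a block},\\ C/N_0&\text{within the union of two mates}.\end{cases}\tag{5}$$

Unless stated otherwise, we condition on $(W_1,\dots,W_N)\in\Omega$. The observations are then independent with laws $P_{W_i}$, and $ER_e\le C$ by (C3).

Let $\phi(x)=1_{(-\infty,x]}-1_{(-\infty,0]}\in L^2(\mathbb R)$, so that $\|\phi(x)-\phi(x')\|^2=|x-x'|$. For a pair $e$ with observations $(X,Y)$ and $(X',Y')$, put

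$$\xi_e=\{\phi(X)-\phi(X')\}\otimes\{\phi(Y)-\phi(Y')\}.$$

This is symmetric in the two observations. If both have law $P_w$, then $\|E\xi_e\|^2=D^2(X,Y|w)$ by (1). Polarization and the triangle inequality give

$$\langle\xi_e,\xi_f\rangle=A^X_{ef}A^Y_{ef},\qquad|\langle\xi_e,\xi_f\rangle|\le\min(x_e,x_f)\min(y_e,y_f).\tag{6}$$

Write $\bar\xi_e=I_e\xi_e$. Then (3) equals $\langle S_1,S_2\rangle$, where $S_1,S_2$ are the averages of $\bar\xi_e$ over the two halves of the run. Expanding around $ES_1$ and $ES_2$ gives three uncorrelated terms, so

$$\operatorname{Var}\langle S_1,S_2\rangle\le\frac{\sum_eE\langle\bar\xi_e,ES_2\rangle^2+\sum_fE\langle ES_1,\bar\xi_f\rangle^2}{m'^2}+\frac{\sum_{e,f}E\langle\bar\xi_e,\bar\xi_f\rangle^2}{m'^4}.\tag{7}$$

Finally, for a Hilbert-valued function $\psi$, the Cauchy–Schwarz inequality gives

$$\|E_P\psi-E_Q\psi\|^2\le2H^2(P,Q)\,(E_P\|\psi\|^2+E_Q\|\psi\|^2).\tag{8}$$

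We apply (8) to laws of pairs, using the subadditivity of $H^2$ over products.

***Proof of Theorem 1*** Write $\theta=\theta_1$, $\epsilon=\epsilon_t$ and $\tau=\tau_1$. We bound the local statistics, then the pilots, then the corrections.

*Step 1.* Consider a run of $4m'$ observations whose laws satisfy $H^2\le h$ pairwise. Let $\bar{\mathbf v}$ be the average of $\mathbf v(W_i)$ over the run. We show that, for $z\ge1$,

$$|E\mathbf U_z-\bar{\mathbf v}|\lesssim z^{-\theta}+hz^{1-\theta},\qquad E|\mathbf U_z-E\mathbf U_z|^2\lesssim\frac{z^{1-2\alpha}}{m'}+\frac{z^{2-2\theta}}{m'^2},\tag{9}$$

and that, whenever $H^2(P_w,P_{w'})\le h$,

$$|\mathbf v(w)-\mathbf v(w')|\lesssim z^{-\theta}+h^{1/2}z^{1/2-\alpha}.\tag{10}$$

Since $x_e,y_e\le R_e^{1-\theta/2}$, (6) gives

$$|\langle\xi_e,\xi_f\rangle|\le\min(R_e,R_f)^{2-\theta}\le R_e^{1-\theta}R_f.\tag{11}$$

The same holds with $(X,X)$ or $(Y,Y)$ in place of $(X,Y)$, so it suffices to treat the first coordinate.

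Let $\mu(w,w')$ be the mean of $\bar\xi=\xi1\{R\le z\}$ under $P_w\otimes P_{w'}$. From (11) and $ER\le C$,

$$\|\mu(w,w')\|\le C,\qquad E\|\bar\xi_e\|^2\le Cz^{1-\theta},\qquad E\langle\bar\xi_e,\mu(w,w')\rangle^2\le Cz^{1-2\alpha}.\tag{12}$$

The last bound uses $|\langle\bar\xi_e,\mu(w,w')\rangle|\le CR_e^{1-\theta}1\{R_e\le z\}$. Likewise,

$$\big|D^2(X,Y|w)-\|\mu(w,w)\|^2\big|\le2E[R^{1-\theta}1\{R>z\}]\,ER\le Cz^{-\theta}.\tag{13}$$

The variance bound in (9) follows from (7) and (12). Inequality (10) follows from (12), (13) and (8), applied to $\psi=\langle\bar\xi,\mu(w,w)+\mu(w',w')\rangle$.

For the bias, the symmetry of $\bar\xi$ gives

$$\mu(w,w')-\tfrac12\{\mu(w,w)+\mu(w',w')\}=-\tfrac12\iint\bar\xi\,d(P_w-P_{w'})\,d(P_w-P_{w'}).$$

Factor each difference of densities into the difference and the sum of their square roots. By Cauchy–Schwarz and (12), the right side has norm at most $Chz^{(1-\theta)/2}$.

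Put $\mu_i=\mu(W_i,W_i)$. Up to $O(hz^{1-\theta})$, $E\langle S_1,S_2\rangle$ is therefore the average, over $i$ in the first half and $i'$ in the second, of

$$\langle\mu_i,\mu_{i'}\rangle=\tfrac12\big(\|\mu_i\|^2+\|\mu_{i'}\|^2-\|\mu_i-\mu_{i'}\|^2\big).\tag{14}$$

By (8) and (12), $\|\mu_i-\mu_{i'}\|^2\le Chz^{1-\theta}$. Together with (13), this proves (9).

*Step 2.* We bound the pilot errors. For large $K$, the set $\mathcal V$ contains every $\mathbf v(w)$, by (C2) and (11).

Fix a group, and let $\mathbf v^\circ$ be the value of $\mathbf v$ at its first observation. Apply (9) and (10) with $z=4m'=N_0/l$ and $h=C/N_0$. Each statistic entering $\mathbf V_l$ then has mean squared error at most $C(l/N_0)^{2\alpha}$ about $\mathbf v^\circ$.

Call $l$ *bad* if $|\mathbf V_l-\mathbf v^\circ|>K(l/N_0)^\alpha$. By Markov's inequality and the majority bound, $l$ is bad with probability at most $e^{-2l}$ when $K$ is large. Let $l^*$ be the largest bad $l$, or zero if there is none. Then $Ee^{l^*}\le2$.

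Put $l_1=\max(1,2l^*)$. If $l_1\le N_0/4$, then $\hat l\le l_1$, so the pilot is within $3K(l_1/N_0)^\alpha$ of $\mathbf v^\circ$. If $l_1=N_0/2$, the same bound holds because $\mathcal V$ has diameter $K$. Also, by (5) and (10) with $z=N_0$, we have $|\mathbf v(W_i)-\mathbf v^\circ|\le CN_0^{-\alpha}$ throughout the mate.

The even-numbered groups are independent, so their values of $l^*$ sum to at most $k_0+t\lesssim k_0$ with probability at least $1-e^{-t}$. On this event, Jensen's inequality and $2\alpha\le1$ give

$$\frac1N\sum_{\mathcal B}{}'\sum_{i\in\mathcal B}|\tilde{\mathbf v}_{\mathcal B}-\mathbf v(W_i)|^2\le C_K(k_0/n)^{2\alpha}\le C_K\min(\epsilon,\epsilon\tau),\tag{15}$$

where $\sum'$ runs over the blocks of the odd-numbered groups. The last inequality holds because $(k_0/n)^{2\alpha}\le T^{-\alpha}\le\epsilon$ and $(k/n)^{2\alpha}=T^{-2\alpha}(k/t)^{2\alpha}\lesssim\epsilon^2k/t$.

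*Step 3.* Condition also on the even-numbered groups, and suppose that (15) holds. For blocks in odd-numbered groups, the variables

$$Z_{\mathcal B}=\nabla\Psi(\tilde{\mathbf v}_{\mathcal B})^\top(\mathbf U_{1/\eta}(\mathcal B)-\tilde{\mathbf v}_{\mathcal B})$$

are independent. By (4), (5) and (9), $\mathbf U_{1/\eta}(\mathcal B)$ has bias at most $C\epsilon$ and variance at most

$$C\frac kt\Big(\frac{\eta^{2\alpha-1}}T+\eta^{2\theta}\Big)\le C\epsilon\tau.$$

The first two derivatives of $\Psi$ are bounded on $\mathcal V$, and $\epsilon\lesssim\tau$. Taylor's formula and (15) therefore give

$$\Big|\frac1k\sum_{\mathcal B}{}'\{\Psi(\tilde{\mathbf v}_{\mathcal B})+EZ_{\mathcal B}\}-\frac1N\sum_{\mathcal B}{}'\sum_{i\in\mathcal B}\rho^2(W_i)\Big|\le C_K\epsilon,\qquad\frac1k\sum_{\mathcal B}{}'EZ_{\mathcal B}^2\le C_K\epsilon\tau.$$

Since $|[x]_\tau-x|\le x^2/\tau$, clipping changes the average mean by at most $C_K\epsilon$. By Bernstein's inequality, with probability at least $1-2e^{-t}$, the average $k^{-1}\sum'[Z_{\mathcal B}]_\tau$ differs from its mean by at most

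$$C_K\big(\sqrt{\epsilon\tau t/k}+\tau t/k\big)=2C_K\epsilon.$$

Interchanging odd and even groups, we obtain $|\hat\rho^*-N^{-1}\sum_i\rho^2(W_i)|\le C_K\epsilon$ outside an event of probability $6e^{-t}$.

Now remove the conditioning on the $W_i$. By Hoeffding's inequality, $|N^{-1}\sum_i\rho^2(W_i)-\rho^*_{j0}|\le\sqrt{t/n}$ with probability at least $1-2e^{-t}$. Hence $P(|\hat\rho^*_j-\rho^*_{j0}|>C_K\epsilon)\le9e^{-t}$. Union bounds over all $j$ and over $j\in\mathcal M_*$ give the two assertions. □

***Proof of Theorem 2*** Write $\theta=\theta_2$, $\delta=\delta_{t,0}$ and $\tau=\tau_2$. Let $\bar\xi_e=\xi_e1\{G_e\le T\}$ and $\mu_e=E\bar\xi_e$. By (4),

$$m\tau\asymp KT\delta,\qquad(m\tau)^2\frac tk\asymp\frac{K^2\delta^2}{\eta^2},\qquad\frac\eta\tau\le\frac tk.\tag{16}$$

We also use $\|\xi_e\|^2\le G_e$ and $\exp([x]_1)\le1+x+2x^2$.

*Step 1.* We show that $P(j\in\check{\mathcal M})\le4e^{-t}$ when $\rho^*_{j0}=0$.

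In this case $x_e$ and $y_e$ are independent, so $EG_e\le C$ and $Ee^{Q_1}\le(1+C/T)^{N/2}\le e^{Ct}$.

A pair drawn from a single $P_{W_i}$ has $E\xi=0$. Thus (5) and (8) give $\|E\xi_e\|^2\le C\eta$. Moreover,

$$\|E\xi_e-\mu_e\|\le E[G_e^{1/2}1\{G_e>T\}]\le CT^{-1/2}.$$

Hence $\|\mu_e\|^2\le C\eta\le C/m$. When a block is cut into $l$ runs, each run therefore satisfies

$$|EU|\le C\eta,\qquad EU^2\le E\|S_1\|^2\,E\|S_2\|^2\le Cl^2/m^2.$$

With $l=1$, (16) gives $E\exp([U/\tau]_1)\le1+Ct/k$, so $Ee^{Q_2}\le e^{Ct}$.

For any $l$, (16) gives $P(U>l\tau/32)\le q:=Ct/(K^2k)$, which is small for large $K$. The majority bound yields

$$Ee^{\Lambda_{\mathcal B}}\le1+\sum_{l\ge1}(2e)^lq^{\lceil l/2\rceil}\le1+Cq,$$

so $Ee^{Q_3}\le e^{Ct}$. For $K\ge C+1$, each $Q_i$ reaches $Kt$ with probability at most $e^{-t}$. Adding $P(\Omega^c)$ proves the claim, and a union bound gives the first assertion of the theorem.

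*Step 2.* We derive moment bounds that hold without independence. We claim that

$$|\langle\xi_e,\xi_f\rangle|\le G_e^{(1-\theta)/2}R_f,\qquad\langle\xi_e,\xi_f\rangle^2\le G_eR_f^{1+(1-2\theta)_+},\qquad\|\xi_e\|^2\le R_e^{2-\theta}.\tag{17}$$

For the first bound, apply $\min(x,x')\le x^\sigma x'^{1-\sigma}$ to the two factors in (6), with $\sigma=a(1-\theta)/2$ and $\sigma=b(1-\theta)/2$. Both values lie in $[0,1]$, and the resulting power of $R_f$ is $1/a+1/b-(1-\theta)\le1$.

For the second, use $\min(x_e,x_f)^2\le x_e^ax_f^{(2-a)_+}$ and its analogue for $y$. The power of $R_f$ is $(2/a-1)_++(2/b-1)_+$. This is at most one if $\max(a,b)\ge2$, and equals $2-2\theta$ otherwise. The third bound follows from $1/a+1/b\le2-\theta$.

The definition of $\delta$ and $T^{-1}\le\eta\le T^{-2/3}$ imply

$$T^{3(1-\theta)/4}\lesssim T\delta,\qquad T^{(1-2\theta)_+}\lesssim\delta^2/\eta^2.\tag{18}$$

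Put $g_e=E\min(G_e,T)$ and $\Sigma_e=E(\bar\xi_e\otimes\bar\xi_e)$. The Hilbert–Schmidt norm satisfies $\|\Sigma_e\|_{HS}^2=E\langle\bar\xi_e,\bar\xi'_e\rangle^2$, where $\bar\xi_e'$ is an independent copy. Since $R_e\le G_e$, (16)–(18) give

$$E\|\bar\xi_e\|^2\le\min(g_e,\,Cm\tau/K),\qquad\|\Sigma_e\|^2_{HS}\le Cg_e(m\tau)^2t/k.\tag{19}$$

*Step 3.* Suppose that $\rho^*_{j0}\ge C_*\delta_{t,u}$ with $C_*\ge16$. We show that either $Q_1$ is large or the signal survives truncation.

By Chernoff's bound, $N^{-1}\sum_i\rho^2(W_i)\ge\rho^*_{j0}/2$ with probability at least $1-e^{-t}$. Fix values of the $W_i$ in $\Omega$ with this property. It suffices to show that $j$ is missed with conditional probability at most $e^{-u}$.

Let $q_e=P(G_e>T^{3/2})$. We have

$$Q_1\ge\tfrac12(\log T)\sum_e1\{G_e>T^{3/2}\},\qquad Q_1\ge(\log2)\sum_e\min(G_e/T,1).$$

By Chernoff's bound, $P(Q_1<Kt)\le e^{-u}$ unless

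$$\sum_eq_e\le\frac{4Kt}{\log T}+8u\qquad\text{and}\qquad\sum_eg_e\le8Kn.\tag{20}$$

We may therefore assume (20).

Let $i$ be either member of pair $e$. Let $\Delta_i$ be the mean of $\xi$ under $P_{W_i}\otimes P_{W_i}$, and put $h_e=H^2(P_{W_{2e-1}},P_{W_{2e}})$. Then

$$\|\Delta_i-E\xi_e\|^2\le Ch_e^\theta,\qquad\|E\xi_e1\{G_e>T^{3/2}\}\|^2\le Cq_e^\theta,$$

$$\|E\xi_e1\{T<G_e\le T^{3/2}\}\|^2\le CT^{3(1-\theta)/4}P(G_e>T)\le C\delta g_e.$$

For the first bound, split $\xi$ at $R=z$. By (8) and the last part of (17), the squared norm is at most $C(h_ez^{1-\theta}+z^{-\theta})$; take $z=1/h_e$ when $h_e>0$. The second bound is Hölder's inequality with $\|\xi_e\|\le R_e^{1-\theta/2}$. The third follows from the first part of (17), applied to two independent copies, and (18).

Consequently, by (C2),

$$v_0\rho^2(W_i)\le\|\Delta_i\|^2\le C(\|\mu_e\|^2+h_e^\theta+q_e^\theta+\delta g_e).$$

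Since $2\beta\ge1$, we have $\sum_eh_e\le L^2$. By Jensen's inequality and (20), the last three terms have average at most $C_K\delta_{t,u}$ over the pairs.

Let $\gamma_{\mathcal B}$ be the average of $\|\mu_e\|^2/\tau$ over the pairs in block $\mathcal B$. For large $C_*$, we conclude that

$$\sum_{\mathcal B}\gamma_{\mathcal B}\ge(C_*/C-C_K)\,t/K.\tag{21}$$

*Step 4.* Call a block *strong* if $\gamma=\gamma_{\mathcal B}>1/8$. We show that strong blocks are detected by $Q_3$.

By (19), $\gamma\le m/8$ for large $K$. By (5), (8) and (19), $\|\mu_e-\mu_f\|^2\le C\eta m\tau/K\le C\tau/K$ within a block. For large $K$, all pairs $e,f$ in a strong block thus satisfy

$$\gamma\tau/2\le\langle\mu_e,\mu_f\rangle\le2\gamma\tau.$$

Let $l$ be the power of two in $(4\gamma,8\gamma]$, so that $1\le l\le m$, and cut the block into $l$ runs. Each run has $EU\ge\gamma\tau/2$. By (7) and (19), it also has

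$$\operatorname{Var}U\le C(l\gamma\tau^2/K+l^2\tau^2/K^2)\le C\gamma^2\tau^2/K.$$

As $l\tau/32\le\gamma\tau/4$, Chebyshev's inequality gives $P(U\le l\tau/32)\le C/K$. For large $K$, the majority bound gives $P(\Lambda_{\mathcal B}<l)\le e^{-2l}$. Hence

$$Ee^{-\Lambda_{\mathcal B}}\le e^{-l}+e^{-2l}\le e^{-l/2}\le e^{-2\gamma}.$$

If $\sum_{\rm strong}\gamma_{\mathcal B}\ge Kt$, it follows that $P(Q_3<Kt)\le e^{-Kt}$, as required.

*Step 5.* Suppose instead that $\sum_{\rm strong}\gamma_{\mathcal B}<Kt$. There are then at most $8Kt$ strong blocks, and each contributes at least $-1$ to $Q_2$.

For any other block, let $Z=U(\mathcal B)/\tau$, let $\gamma=\gamma_{\mathcal B}\le1/8$, and let $g_{\mathcal B}$ be the block average of $g_e$. The identity in (14), together with (5), (8), (16) and (19), gives

$$|EZ|\le\gamma,\qquad EZ\ge\gamma-Cg_{\mathcal B}t/k.$$

In (7), use $E\langle\bar\xi_e,\psi\rangle^2\le\|\Sigma_e\|_{HS}\|\psi\|^2$, $E\langle\bar\xi_e,\bar\xi_f\rangle^2\le\|\Sigma_e\|_{HS}\|\Sigma_f\|_{HS}$ and $\|ES_i\|^2\le2\gamma\tau$. By (19),

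$$\operatorname{Var}Z\le C\big(\gamma\sqrt{g_{\mathcal B}t/k}+g_{\mathcal B}t/k\big)\le\gamma^2+Cg_{\mathcal B}t/k.$$

Therefore

$$E\exp(-[Z]_1)\le1-\gamma+4\gamma^2+Cg_{\mathcal B}t/k\le\exp(-\gamma/2+Cg_{\mathcal B}t/k).$$

By (20), $\sum_{\mathcal B}g_{\mathcal B}\le32Kk$. Multiplying over the blocks gives

$$Ee^{-Q_2}\le\exp\Big(C_Kt-\tfrac12\sum_{\mathcal B}\gamma_{\mathcal B}\Big).$$

By (21), $P(Q_2<Kt)\le e^{-t}$ once $C_*$ is large enough.

Including the two exceptional events for the $W_i$, we have $P(j\notin\check{\mathcal M})\le3e^{-u}$. A union bound over $\mathcal M_*$ completes the proof. □

***Proof of Theorem 3*** It suffices to treat each term of (2) separately. In every construction, $W$ is uniform and independent of $Y$, and the predictors are independent given $(Y,W)$. Call a variable *plain* if it is uniform on $\{-1,0\}$. The letters $c,c_1,c_2$ denote small positive constants.

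Given $W$, every variable below is a mixture of the plain law and at most one positive atom of mass at most $1/2$. By (1), its distance variance is at least $9/64$, so (C2) holds. The atoms are placed so that (C3) holds with $M=2$. In the constructions for (ii), Bayes' formula gives $\mathcal M_*=\mathcal M_0$.

*Step 1.* We record two tools. Let $P_0,\dots,P_p$ be laws of the sample with $\mathrm{KL}(P_j,P_0)\le t/8$. Let $E_1,\dots,E_p$ be events with $\sum_jP_0(E_j)\le\sqrt p$. Data processing and the convexity of the divergence give Fano's inequality

$$\frac1p\sum_jP_j(E_j)\le\frac{t/8+\log2}{t/2}\le\frac12.\tag{22}$$

Each $P_j$ will differ from $P_0$ only in the conditional law of $X_j$. For (ii), take $E_j=\{j\in\tilde{\mathcal M}\}$. For (i), suppose that the change moves $\rho^*_{j0}$ by $\Gamma$. Let $E_j$ be the event that the estimate is at maximum-norm distance less than $\Gamma/2$ from the utility vector of $P_j$. These events are disjoint.

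Next, let $J=\lceil\eta^{-1/(2\beta)}\rceil$, and for $\sigma\in\{-1,1\}^J$ put

$$f_\sigma(w)=\tfrac12\sigma_{\lceil Jw\rceil}\sin(2\pi Jw).$$

The law of $f_\sigma(W)$ does not depend on $\sigma$. It has mean zero and second moment $1/8$. Also, $|f_\sigma(w)-f_\sigma(w')|\le C\eta^{-1/2}|w-w'|^\beta$.

Suppose that the one-observation likelihood ratios satisfy $E_0\ell_\sigma\ell_{\sigma'}=1+\zeta\int f_\sigma f_{\sigma'}$. By $\mathrm{KL}\le\log(1+\chi^2)$, the uniform mixture over $\sigma$ has divergence from $P_0$ at most

$$J\log\cosh\frac{n\zeta}{8J}\le\min\Big(\frac{n\zeta}8,\frac{n^2\zeta^2}{128J}\Big).\tag{23}$$

For $0\le\zeta\le\eta$, this is at most $t/8$ by the definition of $\eta$. An error bound for a mixture implies the same bound for one of its components.

*Step 2.* We obtain the terms $\sqrt{t/n}$ in (i) and $\eta$ in (ii). Let $Y$ be plain. Let $X_j=Y$ with probability $\{1+g(W)\}/2$, and $X_j=-1-Y$ otherwise. Then $\rho_j^2(w)=g(w)^2$.

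For (i), change $g=1/2$ to $g=1/2+c\sqrt{t/n}$. The divergence is at most $4c^2t/3$, and $\Gamma\ge c\sqrt{t/n}$.

For (ii), change $g=0$ to $g=c\sqrt\eta f_\sigma$. Then (C1) holds for small $c$, the utility is $c^2\eta/8$, and (23) applies with $\zeta=c^2\eta$. In both cases (22) gives the claim.

*Step 3.* We obtain the term $\eta^{\theta_1}$ in (i). If $a\ge2$, it is at most $\sqrt{t/n}$. So assume $a<2$, which gives $\theta_1=2-2/a<1$.

Put $q=c_2\eta$, $x_0=c_1q^{-1/a}$ and $q_w=q\{1+f(w)\}$. Let $Y$ be plain. Given $(Y,W)$, let $X_j=x_0$ with probability $q_W$, and $X_j=Y$ otherwise. Change $f=0$ to $f=f_\sigma$.

We have $H^2(P_{j,w},P_{j,w'})\le Cq|f(w)-f(w')|^2$, so (C1) holds for small $c_2$. Also, (23) applies with $\zeta=q/(1-q)$. Direct calculation from (1) gives

$$\rho_j^2(w)=\frac{1-q_w}{\{(1+q_w)^2+(8x_0+16x_0^2)q_w^2\}^{1/2}}=1-8c_1^2q^{\theta_1}\{1+f(w)\}^2+O(q+c_1^4q^{2\theta_1}).$$

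Choosing first $c_1$ and then $c_2$ small yields $\Gamma\ge c_1^2q^{\theta_1}/2$. With (22), this proves (i).

*Step 4.* We obtain the middle term of $\delta_{t,u}$. If $\theta_2=1$, then $\delta_{t,\log(es)}\le3\eta$ and Step 2 already proves (ii). So assume $\theta_2=2-1/a-1/b<1$.

Put $q=c/(T\log T)$. Let $Y=q^{-1/b}$ with probability $q$, and let $Y$ be plain otherwise. An inactive predictor is independent of $Y$; it equals $q^{-1/a}$ with probability $q$ and is plain otherwise. The active predictor equals $q^{-1/a}$ when $Y>0$, and is an independent plain variable otherwise. Nothing depends on $W$, so (C1) holds.

Integrating over the positive quadrant in (1) gives $D^2(X_j,Y|W)\ge4q^{\theta_2}(1-q)^2$ for the active predictor. The distance variances are bounded, so $\rho^*_{j0}\gtrsim q^{\theta_2}$. The divergence is $n$ times the binary entropy of $q$, which is at most $nq\log(e/q)\le t/8$ for small $c$. Now apply (22).

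*Step 5.* We obtain the last term. Put $q=c\log(es)/n$, and define $Y$ as in Step 4. Choose $\mathcal M_*$ uniformly among the sets of size $s$. Start with independent plain predictors. Whenever $Y>0$, replace each active predictor by $q^{-1/a}$, independently with probability $1/2$. As in Step 4, the active utilities are at least a constant times $q^{\theta_2}$.

Let $n_+$ be the number of positive responses. By Markov's inequality,

$$P(n_+>\log_2s)\le\frac{nq}{\lfloor\log_2s\rfloor+1}\le2c.$$

Given responses with $n_+\le\log_2s$, each active column has no positive entry with probability $2^{-n_+}\ge1/s$, independently of the others. Some active column is then hidden in this way with probability at least $1-e^{-1}$.

Given all the data, the hidden active columns form a uniformly random subset of the columns without positive entries, of which there are at least $p-s$. If this subset is nonempty, $\tilde{\mathcal M}$ contains it with probability at most $\sqrt p/(p-s)\le1/15$.

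The failure probability, averaged over $\mathcal M_*$, is therefore at least $\frac{14}{15}(1-2c)(1-e^{-1})$. This exceeds $1/2$ for small $c$, which proves (ii). □
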